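# Converging Independent of Span: Exact Step-Size Conditions for TD(λ) with Trusted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The span-independent temporal-difference algorithm of van Hasselt and Sutton updates online weights with step size $\alpha_t$ and averages them into trusted weights with step size $\beta_t$. Their convergence theorem assumes $\sum\alpha_t^2<\infty$ and $\beta_t/\alpha_t\to0$, and they conjecture that $\sum\beta_t^2<\infty$ can replace the first assumption. For monotone step sizes with an eventually monotone ratio, we determine exactly when the trusted weights converge almost surely. Neither square summability nor a separation of time scales is needed. With $\eta_t=\min(\alpha_t,\beta_t)$, convergence holds on all finite Markov problems with stable mean dynamics if and only if $\alpha_t\to0$, $\sum\eta_t=\infty$ and $\eta_t\log^2t\to0$. We also find the exact conditions for bounded returns and for uniformly ergodic chains on general state spaces. It follows that, for these schedules, the conjecture is true precisely when $\alpha_t\to0$. For stationary ergodic data with finitely many feature vectors and bounded returns, the logarithmic condition becomes $\eta_t=O(1/t)$. This last result needs no mixing rate and no moment of the span, and it is false if the dutch trace is replaced by an accumulating trace.

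## 1 Learning long-term predictions with two step sizes

A *span-independent* learner does the same amount of work per step whether the outcome it predicts is a second or a year away. Its accuracy can still be sensitive to the span. For example, one unusually long episode with a reward on every step supplies many large targets in a row, and these can undo much of what was learned. For the weights to converge, the step sizes must eventually be small enough to absorb every such event. In this paper we determine how small.

We study the general algorithm of van Hasselt and Sutton (2015), which bootstraps from its own trusted weights. Their Theorem 2 states that these weights converge to the temporal-difference (TD) fixed point if

$$\sum\alpha_t=\sum\beta_t=\infty,\qquad \sum\alpha_t^2<\infty,\qquad \beta_t/\alpha_t\to0. \tag{1}$$

They also suggest that convergence should persist when $\sum\alpha_t^2=\infty$ but $\sum\beta_t^2<\infty$.

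Parts of (1) have been relaxed for related algorithms. Lee and He (2019) allow any fixed ratio $\beta_t/\alpha_t$ for one-step targets and independent samples. On a single time scale, $\alpha_t\log t\to0$ is the classical condition for bounded martingale noise (Benaïm, 1999; Kushner and Yin, 2003). Lauand and Meyn (2024) and Nguyen et al. (2026) remove square summability for Markov noise and under moment conditions, respectively. Tadić (2001) treats conventional TD(λ) on general state spaces. For two time scales, the most general result we know is that of Mahadevan et al. (2026), who prove stability and convergence under Markov noise when $\beta_t/\alpha_t\to0$. These theorems make every iterate converge, and they do not treat a trace that itself depends on the step sizes.

Two themes run through our analysis. The first is that the data need to average out only on the *slower* of the two time scales. The trusted weights can therefore converge when the online weights do not, which rules out the usual argument that the fast iterate tracks its equilibrium. The second is that the exact forward view of the dutch trace limits the damage done by a long episode. Dutch and accumulating traces behave alike over a fixed horizon as the step size vanishes (van Seijen et al., 2016), but we show that they converge on different sets of problems.

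## 2 Outline of the paper

Section 3 describes the algorithm and its fixed point. In Section 4 we reduce convergence to two properties of the sample path, using one argument for all limiting ratios of the step sizes. Section 5 bounds the influence of past targets on the online weights, and Section 6 verifies the two properties for Markov chains.

The main results are in Section 7. Theorem 1 gives necessary and sufficient conditions for four classes of problems. Theorem 2 gives two further sufficient conditions, and Theorem 3 separates dutch traces from accumulating traces. Section 8 discusses what remains open.

## 3 Trusted weights and their fixed point

A *problem* consists of a stationary ergodic sequence of states $S_0,S_1,\dots$ and four measurable functions of $S_t$: features $\phi_t\in\mathbb R^n$ with $|\phi_t|\le1$, a bounded signal $X_t$, and parameters $\gamma_t,\lambda_t\in[0,1]$. We assume that $C=\mathbb E[\phi_0\phi_0^\top]$ is positive definite and that $\Pr(\gamma_0<1)>0$. For an irreducible countable Markov chain, an almost-sure statement under the stationary start holds from every initial state.

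Let $F_t=I-\alpha_t\phi_t\phi_t^\top$. The algorithm starts from $w_0=\theta_0$, $e_{-1}=0$ and $P_0=0$. It uses the predictions $P_t=\phi_t^\top\theta_{t-1}$ and updates the trace, the online weights and the trusted weights by

$$
\begin{aligned}
e_t&=\gamma_t\lambda_tF_te_{t-1}+\alpha_t\phi_t,\\
w_{t+1}&=w_t+e_t(X_{t+1}+\gamma_{t+1}P_{t+1}-P_t)+\alpha_t\phi_t(P_t-\phi_t^\top w_t),\\
\theta_{t+1}&=\theta_t+\beta_{t+1}(w_{t+1}-\theta_t).
\end{aligned}\tag{2}
$$

The choice $\beta_t\equiv1$ gives true online TD(λ).

The forward view with horizon $h$ has targets $Z_h^h=P_h$ and

$$Z_t^h=X_{t+1}+\gamma_{t+1}\big((1-\lambda_{t+1})P_{t+1}+\lambda_{t+1}Z_{t+1}^h\big),$$

and weights $w_0^h=\theta_0$ and $w_{t+1}^h=F_tw_t^h+\alpha_t\phi_tZ_t^h$. Van Hasselt and Sutton (2015, Section 8) prove that $w_h=w_h^h$ for every $h$ and every data sequence. Unrolling the forward view gives

$$w_t^h=F_{t-1}\cdots F_0\theta_0+\sum_{k<t}J_{t,k}Z_k^h,\qquad J_{t,k}=F_{t-1}\cdots F_{k+1}\alpha_k\phi_k. \tag{3}$$

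Put $\Gamma_{t,j}=\prod_{i=t+1}^j\gamma_i\lambda_i$ and $R_t^h=\sum_{j=t+1}^h\Gamma_{t,j-1}X_j$. The recursion for the targets gives

$$Z_t^h-Z_t^{h'}=\Gamma_{t,j}(Z_j^h-Z_j^{h'})\qquad(t\le j\le h'\le h). \tag{4}$$

It also gives $Z_t^h=R_t^h+\sum_{j=t+1}^hq_{t,j}^hP_j$ for $t<h$, where $q_{t,j}^h=\Gamma_{t,j-1}\gamma_j(1-\lambda_j)$ for $j<h$ and $q_{t,h}^h=\Gamma_{t,h-1}\gamma_h$. These coefficients are nonnegative and sum to at most one. Let $\psi_t^h=\sum_jq_{t,j}^h\phi_j$. By the ergodic theorem $\Gamma_{t,j}$ almost surely decays exponentially in $j$, so the limits $R_t^\infty$ and $\psi_t^\infty$ exist.

We measure the size of the returns by

$$Y_t=1+\sup_{h\ge t}|R_t^h|$$

and require $\mathbb EY_0<\infty$. This is automatic for the chains of Section 6. The *returns are bounded* if $Y_t$ is bounded by a constant. That is so when $\sup\gamma_t\lambda_t<1$. It is also so when each episode has a single final outcome, even if the expected wait for that outcome is infinite.

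With $B=\mathbb E[\phi_0(\psi_0^\infty)^\top]$ and $g=\mathbb E[\phi_0R_0^\infty]$, the TD fixed point is the solution of

$$(C-B)\theta_*=g.$$

Step sizes are deterministic and lie in $(0,1]$. We call a schedule *regular* if $\alpha_t$ and $\beta_t$ are nonincreasing and $\beta_t/\alpha_t$ is eventually monotone. Define

$$\eta_t=\min(\alpha_t,\beta_t),\qquad a_t=\eta_t/\alpha_t,\qquad b_t=\eta_t/\beta_t.$$

For a regular schedule, $a_t$ and $b_t$ are eventually monotone, with limits $a$ and $b$ such that $\max(a,b)=1$. We call the problem *stable* if

$$\det\big((bs+1)(asI+C)-B\big)\ne0\quad\text{whenever }\operatorname{Re}s\ge0. \tag{5}$$

This says that the mean dynamics are asymptotically stable. Taking $s=0$ shows that $\theta_*$ exists and is unique. The following variant of the contraction argument of Tsitsiklis and Van Roy (1997) shows that (5) is no restriction in the standard setting.

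**Lemma 1.** *If $\lambda_t$ is constant, the problem is stable for all $a,b\ge0$.*

*Proof.* We first show that $|v^*Bv|<v^*Cv$ for every complex $v\ne0$. If $\lambda=1$, then $B=0$. Otherwise put $f_t=|v^*\phi_t|$. Then

$$|v^*Bv|\le\sum_{j\ge1}(1-\lambda)\lambda^{j-1}\mathbb E[f_0\gamma_1f_j],$$

and each expectation is at most $\mathbb Ef_0^2=v^*Cv$. Equality for $j=1$ would force $f_0=\gamma_1f_1$ almost surely. Then $f_0=\gamma_1\cdots\gamma_jf_j\to0$, contradicting the positive definiteness of $C$.

For $\operatorname{Re}s\ge0$ we have $|bs+1|\cdot|as\,v^*v+v^*Cv|\ge v^*Cv$. Hence $v$ is not in the kernel of the matrix in (5). ∎

With state-dependent $\lambda_t$, stability can fail even on-policy, as shown by Yu's counterexample in Ghiassian et al. (2017). In that case (5) has to be assumed.

## 4 The slower clock and the emergence of a single limit equation

In Sections 4 to 6 the schedule is regular, $\alpha_t\to0$ and $\sum\eta_t=\infty$. The letters $c,c_1,c_2$ denote positive constants that may change from line to line and do not depend on time indices. In pathwise bounds they may depend on the sample path.

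We measure time by $\tau_t=\sum_{k<t}\eta_k$. For a nonnegative sequence $f$, let

$$\langle f\rangle=\limsup_{T\to\infty}\sum_{t:\,T\le\tau_t<T+1}\eta_tf_t.$$

We call $f$ *tame* if $\langle(f-K)_+\rangle\to0$ as $K\to\infty$. Sums and constant multiples of tame sequences are tame. A *local* sequence has the form $f_t=f(S_t,\dots,S_{t+L})$ with $f$ bounded and measurable. Finally, put

$$H_t=\sum_{k<t}|J_{t,k}|\,Y_k.$$

The next proof rescales the iterates, an idea due to Borkar and Meyn (2000). Like Mahadevan et al. (2026), we use the running maximum of the trusted weights for this. We then look backward from the horizon and take only weak limits, so the online weights do not have to settle.

**Proposition 1.** *Suppose the problem is stable and that*

- **(A)** *for each nonnegative local $f$, almost surely $\langle f\rangle\le\mathbb Ef_0$;*
- **(B)** *almost surely $Y$ and $H$ are tame.*

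*Then $\theta_t\to\theta_*$ almost surely.*

*Proof.* Fix a path on which (B) holds and on which (A) holds for the countably many local sequences used below. Let $U_h=1+|\theta_*|+\max_{j\le h}|\theta_j|$. It suffices to prove

$$|\theta_h-\theta_*|=o(U_h). \tag{6}$$

Indeed, (6) at the record times of $|\theta_h|$ shows that $U_h$ is bounded, and convergence follows.

Take any sequence of horizons $h\to\infty$. We will find a subsequence along which (6) holds. Suppressing $h$ in the notation, define for $t\le h$

$$u_t=\frac{\theta_t-\theta_*}{U_h},\quad x_t=\frac{w_t^h-\theta_*}{U_h},\quad z_t=\frac{w_t-\theta_*}{U_h},\quad y_t=\frac{Z_t^h-\phi_t^\top\theta_*}{U_h}.$$

These satisfy

$$a_t(x_{t+1}-x_t)=\eta_t\phi_t(y_t-\phi_t^\top x_t),\qquad b_t(u_t-u_{t-1})=\eta_t(z_t-u_{t-1}). \tag{7}$$

We have $|u_t|\le1$, $|y_t|\le Y_t$, and $|Z_k^j|\le U_hY_k$ for $k\le j\le h$. By (3), $|x_t|,|z_t|\le1+H_t$. With the tame sequence $V_t=1+Y_t+H_t$, it follows that

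$$|x_{t+1}-x_t|\le\alpha_tV_t,\qquad |u_t-u_{t-1}|\le\beta_tV_t. \tag{8}$$

We regard sequences as step functions on $(-\infty,0]$ by placing index $t$ on $(\tau_t-\tau_{h+1},\tau_{t+1}-\tau_{h+1}]$ and using the value zero before index $0$. Convergence in measure refers to each fixed interval $[-T,0]$ as $h\to\infty$. We use two facts repeatedly.

- Since $\eta_t$ decreases to zero, shifting a set of indices by a fixed number of steps changes its measure by $o(1)$.
- By tameness, the functions $V$ are uniformly integrable on $[-T,0]$. Their integrals over any fixed unit interval have upper limit at most $3\langle V\rangle<\infty$.

*Step 1: the online weights are close to the forward view.* Put $\omega_s^L=\Gamma_{s,s+L}Y_{s+L}$. If $V_s\omega_s^L>\varepsilon$, then $V_s>K$, or $V_{s+L}>K$, or $\Gamma_{s,s+L}>\varepsilon/K^2$. By (A), the upper limit of the measure of these indices in $[-T,0]$ is at most

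$$(T+2)\big(2\langle V\rangle/K+K^2\,\mathbb E\Gamma_{0,L}/\varepsilon\big).$$

Choosing $K$ large and then $L$ large gives

$$\lim_{L\to\infty}\limsup_{h\to\infty}\ \operatorname{meas}\big(\{V\omega^L>\varepsilon\}\cap[-T,0]\big)=0. \tag{9}$$

Let $s+L\le t\le h$. By (3), $w_t^h-w_t=\sum_{k<t}J_{t,k}(Z_k^h-Z_k^t)$. For $k<s$ we have $|J_{t,k}|\le|J_{s,k}|$, and (4) gives $|Z_k^h-Z_k^t|\le2U_h\omega_s^L$. For the other terms we use $|J_{t,k}|\le\alpha_k$. Hence

$$|x_t-z_t|\le2H_s\omega_s^L+2\sum_{k=s}^{t-1}\alpha_kY_k. \tag{10}$$

Taking $s=t-L$ and using (9) and $\alpha_t\to0$, we obtain $x-z\to0$ in measure.

If $a>0$, this convergence is uniform on $[-T,0]$. To see this, choose $L$ so that the exceptional set in (9), on $[-T-1,0]$, eventually has measure below $\varepsilon$. Every $t$ then has a nonexceptional $s\le t-L$ within distance $2\varepsilon$ on the time axis. The sum in (10) is at most $2/a$ times the integral of $V$ between these indices, which is uniformly small with $\varepsilon$.

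*Step 2: the increments vanish in measure.* For $x$ this follows from (8), and likewise for $u$ if $\beta_t\to0$. Otherwise $\inf\beta_t>0$, and we use

$$u_t-x_t=(1-\beta_t)(u_{t-1}-x_{t-1})-(1-\beta_t)(x_t-x_{t-1})+\beta_t(z_t-x_t).$$

Iterating $L$ times bounds $|u_t-x_t|$ by $(1-\inf_j\beta_j)^LV_{t-L}$ plus terms that vanish in measure. Thus $u-x\to0$ in measure, and the increments of $u$ vanish in measure as well.

*Step 3: averaging.* By the Dunford–Pettis theorem, we may pass to a subsequence along which $x$ and $u$ converge weakly in every $L^1[-T,0]$, to $\bar x$ and $\bar u$. Let $\chi$ be smooth with compact support in $(-\infty,0)$, and let $\chi_t$ be its value at the right endpoint of index $t$. We claim that for local $f$, and for $v$ equal to $x$, $u$ or the constant $1/U_h$,

$$\sum_t\eta_t\chi_t(f_t-\mathbb Ef_0)v_t\to0. \tag{11}$$

By uniform integrability, it suffices to prove this after projecting $v_t$ onto a ball of fixed radius. Then $v$ is bounded and its increments vanish in measure. Replacing $f_t$ by $f_{t+i}$ therefore changes the sum by $o(1)$, as one sees by shifting the summation index. So we may replace $f_t$ by $m^{-1}\sum_{i<m}f_{t+i}$. By (A), the upper limit of the norm of the resulting sum is at most a constant times $\mathbb E|m^{-1}\sum_{i<m}f_i-\mathbb Ef_0|$. This tends to zero with $m$ by the mean ergodic theorem, which proves (11).

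Now approximate $y_t$ by

$$y_t^L=\big(R_t^{t+L}+(\psi_t^{t+L}-\phi_t)^\top\theta_*\big)/U_h+(\psi_t^{t+L})^\top u_t.$$

By (4),

$$|y_t-y_t^L|\le2\omega_t^L+\max_{0\le i<L}|u_{t+i}-u_t|.$$

The difference is also at most $5V_t$. By (9) and Step 2, its $L^1$ norm on the support of $\chi$ vanishes when first $h\to\infty$ and then $L\to\infty$.

Apply (11) to the local coefficients in $\phi_ty_t^L$ and in $\phi_t\phi_t^\top x_t$, and let $L\to\infty$. The mean coefficient of $1/U_h$ tends to $g-(C-B)\theta_*=0$. Therefore

$$\sum_t\eta_t\chi_t\phi_t(y_t-\phi_t^\top x_t)\to\int\chi\,(B\bar u-C\bar x).$$

*Step 4: the limit equation.* Let $\hat x_t$ be the projection of $x_t$ onto the ball of radius $K$. The increments of $x$ and $\hat x$ at $t$ differ only if $V_t>K/2$, and then by at most $2\alpha_tV_t$. Replacing $x$ by $\hat x$ in $\sum_t\chi_ta_t(x_{t+1}-x_t)$ therefore causes an error that is uniformly small for large $K$.

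The total variation of $a_t$ over the support of $\chi$ tends to zero. Summation by parts gives

$$\sum_t\chi_ta_t(\hat x_{t+1}-\hat x_t)=-a\int\chi'\hat x+o(1).$$

Letting $K\to\infty$, the original sum tends to $-a\int\chi'\bar x$. The second equation in (7) is handled in the same way, using Steps 1 and 2 for its right side. Thus, as distributions on $(-\infty,0)$,

$$a\bar x'=B\bar u-C\bar x,\qquad b\bar u'=\bar x-\bar u. \tag{12}$$

If $a=0$ or $b=0$, eliminate one variable. In every case we obtain a linear differential equation whose exponents are zeros of the determinant in (5). These have negative real parts, so every nonzero solution grows exponentially toward $-\infty$. But the integrals of $|\bar x|$ and $|\bar u|$ over unit intervals are uniformly bounded. Hence $\bar x=\bar u=0$.

*Step 5: the endpoint.* If $b>0$, then (8) and uniform integrability make $u$ asymptotically equicontinuous on $[-1,0]$. Its weak convergence to zero is therefore uniform, and $u_h\to0$.

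If $b=0$, then $a=1$, and the same argument gives $x\to0$ uniformly on $[-1,0]$. By Step 1, $z\to0$ uniformly there. Now $u_h$ is a convex combination of these values of $z$ and one earlier value of $u$. The weight of the latter is at most $\exp(-\sum\eta_t/b_t)$, with the sum over the indices in $[-1,0]$, and this tends to zero. Again $u_h\to0$. ∎

Two lemmas help to verify (A) and (B).

**Lemma 2.** *Let $f\ge0$. Suppose that $\sum_{t=s}^jf_t\le\mu(j-s+1)+D_s$ for all large $s$ and all $j\ge s$, where $\eta_sD_s\to0$. Then $\langle f\rangle\le\mu$.*

*Proof.* Since $\eta_t$ is nonincreasing, summation by parts gives $\sum_{t=s}^j\eta_t(f_t-\mu)\le\eta_sD_s$. Also $\langle1\rangle=1$. ∎

**Lemma 3.** *If $Y$ is tame, then for every $c>0$ so is*

$$M_t=\sum_{k<t}p_{t,k}Y_k,\qquad p_{t,k}=\alpha_k\exp\Big(-c\sum_{k<j<t}\alpha_j\Big).$$

*Proof.* The inequality $\alpha\le(1-e^{-c\alpha})/(1-e^{-c})$ and telescoping give $\sum_kp_{t,k}\le c_1$. Hence $(M_t-c_1K)_+\le\sum_kp_{t,k}(Y_k-K)_+$.

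Regularity makes $a_t/a_k$ bounded for $t\ge k$, so $\eta_t\alpha_k\le c_2\eta_k\alpha_t$. Split the exponent in $p_{t,k}$ into two halves. Use one half to sum $\alpha_t$ over $t$ by telescoping, and bound the other using $\sum_{k<j<t}\alpha_j\ge\tau_t-\tau_k-1$. This gives

$$\sum_{t:\,T\le\tau_t<T+1}\eta_t(M_t-c_1K)_+\le c_2\sum_{k:\,\tau_k<T+1}e^{-c(T-\tau_k)/2}\,\eta_k(Y_k-K)_+.$$

Grouping the indices $k$ into unit windows shows that the upper limit is at most a constant times $\langle(Y-K)_+\rangle$. ∎

## 5 Fading and the emergence of a bounded gain

To control $H$ we study the fading matrices. If $v_{i+1}=F_iv_i$, then

$$|v_{i+1}|^2\le|v_i|^2-\alpha_i(\phi_i^\top v_i)^2. \tag{13}$$

Since $v^\top J_{t,k}=\alpha_k\phi_k^\top F_{k+1}\cdots F_{t-1}v$, applying (13) in reverse time to each coordinate vector gives

$$\sum_{k<t}|J_{t,k}|^2/\alpha_k\le n. \tag{14}$$

A stronger bound holds when there are finitely many feature vectors, as with binary features or tile coding. It is a form of the boundedness theorem for products of relaxed projections (Meshulam, 1996; see also Güntürk and Thao, 2019, and Bauschke and Tung, 2025). We prove the version we need.

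**Lemma 4.** *For each finite subset $\Phi$ of the unit ball there is a constant $G$ such that $\sum_{k<t}|J_{t,k}|\le G$ for all $t$, all feature sequences in $\Phi$ and all step sizes in $[0,1]$.*

*Proof.* Call $\sum_i\alpha_i|\phi_i^\top v_i|$ the *cost* of a finite trajectory $v_{i+1}=F_iv_i$. The cost is at least the length of the path. By reversing time as above, it suffices to bound the cost by a constant times $|v_0|$.

We use induction on $|\Phi|$. We may work in the span of $\Phi$, and the claim is trivial if this span is zero. Let $G'$ be a cost constant valid for all proper subsets of $\Phi$.

For a unit vector $z$, let $\Phi_z$ be the proper subset of features orthogonal to $z$. Choose $\delta>0$ with $|\phi^\top z|\ge2\delta$ for all other features, and put $\varepsilon=\delta/(2G'+2)$. Start from a unit vector $v_0$ with $|v_0-z|<\varepsilon$. Let a *stage* last until $|v_i-z|$ first exceeds $\delta$ or the trajectory ends, and let $\mathcal E\le1$ be the decrease of $|v|^2$ during the stage.

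By (13), the steps with features outside $\Phi_z$ cost at most $\mathcal E/\delta$ in total. By linearity, $v_i-z$ is a sum of trajectories that use only $\Phi_z$. One starts from $v_0-z$, and one starts from each displacement made by a step outside $\Phi_z$. The total cost of the stage is therefore at most

$$G'\varepsilon+(G'+1)\mathcal E/\delta.$$

A stage that ends by leaving the ball costs at least $\delta-\varepsilon$, which forces $\mathcal E\ge\delta^2/(2G'+2)$.

Finitely many of these neighborhoods cover the unit sphere. By homogeneity, every trajectory splits into stages, each costing at most a fixed multiple of its initial norm. Each stage except the last reduces the norm by a fixed factor. Summing the geometric series proves the claim. ∎

We also need to know that old targets are forgotten. Let $\xi_j$ be the indicator of the event

$$\sum_{i=j}^{j+N-1}\phi_i\phi_i^\top\succeq\tfrac N2C\quad\text{and}\quad\Gamma_{j,j+N}\le\tfrac12.$$

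By the ergodic theorem we can fix $N$ with $\mathbb E\xi_0\ge3/4$.

**Lemma 5.** *For $k<t$ we have $|J_{t,k}|\le c_1\alpha_k\exp\big(-c\sum_{j=k}^t\alpha_j\xi_j\big)$.*

*Proof.* Suppose $\xi_j=1$. Apply $F_j,\dots,F_{j+N-1}$ to a unit vector $v_j$, and let $\mathcal E$ be the decrease in squared norm. By (13) and Cauchy–Schwarz, $|v_i-v_j|^2\le N\mathcal E$ throughout the block. Therefore

$$\alpha_{j+N}\tfrac N2\lambda_{\min}(C)\le\sum_i\alpha_i(\phi_i^\top v_j)^2\le(2+2N^2)\mathcal E.$$

So the product over the block has norm at most $e^{-c\alpha_{j+N}}$.

Blocks whose starting points are congruent modulo $N$ are disjoint. Some residue class carries at least a fraction $1/N$ of $\sum_{j=k+1}^{t-N}\alpha_{j+N}\xi_j$. By monotonicity of $\alpha$, this sum is at least $\sum_{j=k}^t\alpha_j\xi_j-2N-1$. All the remaining factors $F_i$ have norm at most one. ∎

## 6 Rare stretches and the emergence of logarithms

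We call a Markov chain *uniformly ergodic* if the average of its first $m$ transition kernels converges to the stationary distribution in total variation, uniformly in the initial state. This includes all finite irreducible chains, periodic or not.

Up to time $t$, such a chain has atypical stretches of length at most of order $\log t$, as in the law of Erdős and Rényi (1970). The returns in a stretch can be as large as its length, which contributes a second logarithm. Small features can amplify these returns, which contributes a further square root.

**Proposition 2.** *Let the states form a uniformly ergodic chain. Then $\mathbb EY_0<\infty$, and (A) holds if $\eta_t\log t\to0$. Put $\nu_t=0$ if there are finitely many feature vectors, and $\nu_t=\alpha_t$ otherwise. Then (B) holds if*

$$\eta_t\log^2t\,\sqrt{1+\nu_t\log t}\to0.$$

*Proof.* *Step 1: bad intervals.* Let $f$ be local with values in $[0,1]$, and let $\varepsilon>0$. Call an interval $I$ of indices *bad* if $\sum_{t\in I}f_t>(\mathbb Ef_0+\varepsilon)|I|$. For disjoint intervals,

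$$\Pr(I_1,\dots,I_r\text{ are all bad})\le\prod_ic_1e^{-c|I_i|}. \tag{15}$$

To prove this, cut $I$ into blocks of length $m$ and a shorter remainder. Discard the remainder and the last $L$ terms of each block, where $L$ is the look-ahead of $f$. For large $m$ we have $L\le m\varepsilon/4$, and each retained block sum has conditional mean at most $m(\mathbb Ef_0+\varepsilon/4)$ given all earlier states.

If $I$ is bad, the retained terms sum to at least $(\mathbb Ef_0+3\varepsilon/4)|I|-m$. This event depends only on the states in $I$. By the Azuma–Hoeffding inequality, its conditional probability given the earlier states is at most $c_1e^{-c|I|}$. Successive conditioning gives (15).

Let $\ell_t$ be the length of the longest bad interval containing $t$, or zero if there is none. By (15), $\ell_t$ has an exponential tail, uniformly in $t$. By Borel–Cantelli, $\ell_t\le c_2\log t$ for all large $t$. Hence, for large $s$ and all $j\ge s$,

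$$\sum_{t=s}^jf_t\le(\mathbb Ef_0+\varepsilon)(j-s+1)+c_2\log s.$$

Lemma 2 gives (A), since $\varepsilon$ is arbitrary.

*Step 2: bounds on $Y$ and $H$.* From now on take $f=1-\xi$ and $\varepsilon=\frac12-\mathbb Ef_0$. An interval is then bad exactly when $\sum_{j\in I}\xi_j<|I|/2$.

For $j>\ell_t$, the interval $[t,t+j-1]$ is not bad. Selecting a residue class modulo $N$ gives $\Gamma_{t,t+j+N}\le2^{-j/(2N)}$. Therefore

$$Y_t\le c_1(1+\ell_t),\qquad Y_k\le Y_t+(t-k)\sup|X|\quad(k\le t), \tag{16}$$

where the second bound follows directly from the definition of $R_k^h$. In particular $\mathbb EY_0<\infty$.

Let $\ell_j^*=\sup\{\ell_t:t\ge j,\ \ell_t\ge t-j\}$. The exponential tails give $\sup_j\mathbb E\ell_j^*<\infty$. Thus

$$D=\sum_j(\alpha_j-\alpha_{j+1})\ell_j^*$$

is almost surely finite.

We split $H_t$ into terms with $t-k>\ell_t$ and terms with $t-k\le\ell_t$. For a term of the first kind, put $Q_j=\sum_{i=k}^j(\xi_i-\frac12)$. Then $Q_j\ge-\ell_j$ for all $j\ge k$, and $Q_t\ge0$. So

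$$\sum_{j=k}^t\alpha_j(\xi_j-\tfrac12)=\alpha_tQ_t+\sum_{j=k}^{t-1}(\alpha_j-\alpha_{j+1})Q_j\ge-D.$$

By Lemma 5 these terms contribute at most $c_1M_t$, with $M$ as in Lemma 3.

The step sizes in the remaining terms sum to at most $\alpha_t\ell_t+D$. By (14) and Cauchy–Schwarz, the corresponding $|J_{t,k}|$ sum to at most $\sqrt{n(\alpha_t\ell_t+D)}$. With finitely many feature vectors they also sum to at most $G$. Together with (16), this gives

$$H_t\le c_1(M_t+W_t),\qquad Y_t\le c_1W_t,\qquad\text{where }W_t=(1+\ell_t)\sqrt{1+\nu_t\ell_t}.$$

By Lemma 3, it remains only to show that $W$ is tame.

*Step 3: counting.* Let $n_m(s,j)$ be the number of $t\in[s,j]$ with $\ell_t\ge m$, for $m\ge1$. These indices are covered by bad intervals of length at least $m$. A minimal subcover splits into two families of disjoint intervals, and one of the families has total length at least $n_m(s,j)/2$.

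Use the constants of (15), and sum $\prod_Ie^{c|I|/2}\,\mathbf 1\{I\text{ bad}\}$ over all finite disjoint families of intervals that meet $[s,j]$ and have length at least $m$. We obtain

$$\mathbb Ee^{cn_m(s,j)/4}\le\prod_I\big(1+c_1e^{-c|I|/2}\big)\le e^{(j-s+1)\rho_m},\qquad\rho_m=c_1\sum_{l\ge m}le^{-cl/2},$$

where the product runs over all such intervals. By Markov's inequality, the bound

$$n_m(s,j)\le\tfrac4c\big((j-s+1)\rho_m+4\log j\big) \tag{17}$$

fails with probability at most $j^{-4}$. Almost surely it therefore holds for all large $j$ and all $s,m\le j$. Moreover, for large $s$ we have $n_m(s,j)=0$ when $m>c_2\log j$.

Put $\Lambda_s(m)=(1+m)\sqrt{1+\nu_sm}\le(1+m)^2$. For $t\ge s$ we have $W_t\le\Lambda_s(\ell_t)$. Multiply (17) by $\Lambda_s(m)-\Lambda_s(m-1)$ and sum over $K<m\le c_2\log j$, for an integer $K$. This gives

$$\sum_{t=s}^j\big(W_t-(1+K)^2\big)_+\le\varepsilon_K(j-s+1)+\tfrac{16}c\,\Lambda_s(c_2\log j)\log j,$$

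where $\varepsilon_K=\frac4c\sum_{m>K}(1+m)^2\rho_m\to0$.

The last term has derivative $O(\log^2j/j)$ in $j$, uniformly in $s$. For large $s$ it is therefore at most its value at $j=s$ plus $\varepsilon_K(j-s)$. By hypothesis, its value at $j=s$ is $o(1/\eta_s)$. Lemma 2 yields $\langle(W-(1+K)^2)_+\rangle\le2\varepsilon_K$. ∎

## 7 Convergence Analysis

We can now characterize the regular schedules for which the algorithm converges.

**Theorem 1.** *Let the schedule be regular, let $\eta_t=\min(\alpha_t,\beta_t)$, and fix one of the classes below. The trusted weights of algorithm (2) converge almost surely to $\theta_*$, for every stable problem in the class and every $\theta_0$, if and only if*

$$\alpha_t\to0,\qquad\sum_t\eta_t=\infty,$$

*and the condition listed for that class holds.*

| | Class of problems | Condition |
|---|---|---|
| (a) | finite irreducible chains with bounded returns | $\eta_t\log t\to0$ |
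| (b) | finite irreducible chains | $\eta_t\log^2t\to0$ |
| (c) | uniformly ergodic chains on any state space | $\eta_t\log^2t\,\sqrt{1+\alpha_t\log t}\to0$ |
| (d) | stationary ergodic states, finitely many feature vectors, bounded returns | $\sup_tt\eta_t<\infty$ |

*Proof of sufficiency.* We verify the hypotheses of Proposition 1. For (b) and (c) this is Proposition 2. For (a) and (d), Lemma 4 shows that $H$ is bounded, so (B) holds. For (a), property (A) follows from Proposition 2.

For (d), let $f_t=f(S_t,S_{t+1},\dots)$ be nonnegative and integrable. By the pointwise ergodic theorem there are $\varepsilon_s\to0$ such that, for all $j\ge s$,

$$\sum_{t=s}^jf_t\le(j-s+1)\mathbb Ef_0+\varepsilon_s(j+1)=(\mathbb Ef_0+\varepsilon_s)(j-s+1)+\varepsilon_ss. \tag{18}$$

Since $s\eta_s$ is bounded, Lemma 2 gives $\langle f\rangle\le\mathbb Ef_0$.

*Proof of necessity.* All our examples have $n=1$, $\lambda\equiv1$, $\phi_t\ge0$ and $\theta_*=0$. They are stable by Lemma 1. The first two belong to all four classes.

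*The sum must diverge.* If $\sum\eta_t<\infty$, regularity implies that $\sum\alpha_t<\infty$ or $\sum\beta_t<\infty$. Take $\phi\equiv\frac12$, $\gamma\equiv0$, $X\equiv0$ and $\theta_0=1$. Then

$$\theta_t\ge w_t=\prod_{k<t}(1-\alpha_k/4)>0,\qquad\theta_t\ge\theta_s\prod_{s<k\le t}(1-\beta_k).$$

In either case $\theta_t$ stays away from zero. From now on we assume $\sum\eta_t=\infty$ and take $\theta_0=0$.

*The online step size must vanish.* This reflects the known bias of constant step sizes under dependent data (Györfi and Walk, 1996; Huo et al., 2023). Suppose $\alpha_t\to\alpha>0$. Let $\sigma_t\in\{1,2\}$ switch with probability $\frac14$ on each step, let $S_t=(\sigma_{t-1},\sigma_t)$, and let $\gamma\equiv0$. Set $(\phi_t,X_{t+1})=(1,1)$ if $\sigma_t=1$, and $(\frac12,-2)$ if $\sigma_t=2$. Then $\theta_*=0$ and $w_t\in[-4,1]$.

The quantities $m_i=\mathbb E[w_t\mathbf 1\{\sigma_t=i\}]$ evolve by

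$$\begin{pmatrix}m_1\\m_2\end{pmatrix}\mapsto\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}\begin{pmatrix}(1-\alpha_t)m_1+\alpha_t/2\\(1-\alpha_t/4)m_2-\alpha_t/2\end{pmatrix}.$$

These maps are uniform $\ell^1$ contractions, so $(m_1,m_2)$ tends to the fixed point of the limiting map. Adding the two coordinates shows that $m_1+m_2/4=0$ there. The fixed point is not the origin, so $m_1+m_2\ne0$. Thus $\mathbb Ew_t$, and with it $\mathbb E\theta_t$, has a nonzero limit. By bounded convergence, $\theta_t$ does not tend to zero almost surely. From now on we assume $\alpha_t\to0$.

*A symmetry argument.* Given the features and discounts, $\theta_T$ is a linear function of the signals. Suppose that on an event of probability $p$ we select a time $T$ and a set of indices on which $X$ is constantly $1$ or constantly $-1$. Suppose also that reversing this common sign preserves both the probability law and the selection. Let $\Delta$ be a deterministic lower bound on the value that $\theta_T$ takes when $X=1$ on the set and $X=0$ elsewhere. The two signs give values of $\theta_T$ at least $2\Delta$ apart, so

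$$\Pr(\text{the event occurs and }|\theta_T|\ge\Delta)\ge p/2. \tag{19}$$

If this can be done with $T\to\infty$ and with $p$ and $\Delta$ bounded away from zero, almost-sure convergence fails. All coefficients in (3) and in the targets are nonnegative in our examples. We may therefore ignore the predictions $P_j$ when finding $\Delta$.

In (a) to (c), let $t\to\infty$ along a sequence on which the listed quantity is bounded away from zero. Put $m=\lfloor\varepsilon\log t\rfloor$ and cut $[t/3,2t/3]$ into blocks of length $3m$. We specify a pattern whose conditional probability in each block, given the past, is at least $e^{-cm}$ for an absolute constant $c$. For small fixed $\varepsilon$, some block shows the pattern with probability tending to one. We select the first such block, $[s+1,s+3m]$. All step sizes up to time $t$ are at least $\eta_t$.

*(a)* Let $\phi\equiv1$ and $\gamma\equiv0$, and let the $X_k$ be independent fair signs. The pattern is that $X$ is constant. On the last third of the block, the response of $w$ is at least $1-e^{-m\eta_t}$. With $T=s+3m$ we can take $\Delta=(1-e^{-m\eta_t})^2$, which is bounded away from zero.

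*(b)* Let $(\phi_k,\gamma_k,X_k)$ be independent and uniform on $\{0,1\}^2\times\{-1,1\}$. The pattern is that $\gamma=1$ and $X$ is constant throughout the block, while $\phi=1$ on the first third and $\phi=0$ on the rest.

For $h\ge s+2m$, each index in the first third has a target of at least $m$. Put $\alpha'=\alpha_{s+m}$ and $d=\max(m,\lceil1/\alpha'\rceil)$. For $s+2m\le h\le s+2m+d$ and large $t$, the response satisfies

$$w_h\ge m(1-e^{-m\alpha'})(1-\alpha')^{1/\alpha'}\ge cm^2/d.$$

Since $d\le m+1+1/\eta_t=O(\log^2t)$, the time $T=s+2m+d$ is at most $t$. We can take

$$\Delta=c\,(m^2/d)\min(1,d\eta_t)=c\,m^2\min(1/d,\eta_t),$$

which is bounded away from zero.

*(c)* By (b) we may assume $\eta_t\log^2t\to0$. Along our sequence we then have $m\alpha_t\to\infty$, and $\eta_tm^{5/2}\alpha_t^{1/2}$ is bounded away from zero.

Keep $(\gamma_k,X_k)$ as in (b), and let $\phi_k$ be an independent chain that keeps its value with probability $\frac12$ and is otherwise redrawn. A redrawn value is $0$ or uniform on $[0,1]$, with equal probability. The resulting chain is uniformly ergodic.

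Use the pattern of (b), but with a constant feature $\phi\in[r/2,r]$ on the first third, where $r=(m\alpha_t)^{-1/2}$. Since $m^{-1/2}\le r\le1$, the pattern still has conditional probability at least $e^{-cm}$. On the last third, the response satisfies

$$w_h\ge\frac m\phi\big(1-e^{-m\alpha_t\phi^2}\big)\ge c\,m^{3/2}\alpha_t^{1/2}.$$

With $T=s+3m$ we can take $\Delta=c\,m^{3/2}\alpha_t^{1/2}\min(1,m\eta_t)$, which is bounded away from zero.

*(d)* If $t\eta_t$ is unbounded, choose increasing times $t_i$, $i\ge1$, with $t_i\eta_{t_i}\ge4^i$. Put $m_i=\lceil t_i/4^i\rceil$, so that $m_i\ge1/\eta_{t_i}\to\infty$.

Concatenate independent segments, each carrying an independent fair sign. A segment has type $i$ and length $2m_i$ with probability $1/t_i$, and has length one with the remaining probability. The mean length $\mu$ is finite. The type, sign and position within the current segment form an irreducible, aperiodic, positive recurrent chain, which we start in stationarity.

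Among the first $\lfloor t_i/(2\mu)\rfloor$ complete segments, one has type $i$ with probability tending to $1-e^{-1/(2\mu)}$. By the law of large numbers, all these segments end before $t_i$ with probability tending to one. Select the first complete segment of type $i$ if it ends before $t_i$, and let $T$ be its last index.

Take $\phi\equiv1$ and $\gamma\equiv0$, and let $X$ be the sign of the current segment. As in (a), we can take $\Delta=(1-e^{-1})^2$. ∎

Theorem 1 settles the conjecture of van Hasselt and Sutton for regular schedules. Suppose $\sum\alpha_t=\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$. Then $\eta_t=o(t^{-1/2})$, so condition (c) holds. Convergence on all stable uniformly ergodic problems is therefore equivalent to $\alpha_t\to0$, however slowly.

For instance, $\alpha_t=1/\log\log(t+16)$ and $\beta_t=1/(t+1)$ work for all four classes. With this schedule the online weights fail to converge almost surely even on the independent data of example (a), because there they coincide with the trusted weights for $\beta_t\equiv1$.

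For true online TD(λ), part (b) gives the exact conditions $\sum\alpha_t=\infty$ and $\alpha_t\log^2t\to0$. The classical condition $\alpha_t\log t\to0$ is thus insufficient for episodic problems.

Part (d) shows that the theorem based on (1) needs more than a steady-state distribution. The schedule $\alpha_t=(t+1)^{-2/3}$, $\beta_t=(t+1)^{-3/4}$ satisfies (1) and fails on an aperiodic positive recurrent chain.

When the online step size is smaller, some of our other hypotheses can be removed.

**Theorem 2.** *On a stable problem, $\theta_t\to\theta_*$ almost surely in each of the following cases.*

1. *The schedule is regular, $\sum\eta_t=\infty$ and $\sup_tt\alpha_t<\infty$.*
2. *The states form a uniformly ergodic chain, (1) holds, and $\alpha_t$ is nonincreasing. Here stability refers to $a=0$ and $b=1$.*

*Proof.* In the first case, (18) and Lemma 2 give (A). Applied to $(Y_t-K)_+$, they also show that $Y$ is tame. Now apply them to $1-\xi_t$, with $\alpha_t$ in place of $\eta_t$. In every late unit window of the clock $\sum_{k<t}\alpha_k$, the indices with $\xi_t=0$ have weight at most $\frac13$. Hence

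$$\sum_{j=k}^t\alpha_j\xi_j\ge\tfrac23\sum_{j=k}^t\alpha_j-c_1.$$

Lemmas 5 and 3 show that $H$ is tame, and Proposition 1 applies.

In the second case $\alpha_t=o(t^{-1/2})$. Repeat Sections 4 and 6 with $\alpha_t$ in place of $\eta_t$ and $1$ in place of $a_t$. Properties (A) and (B), Steps 1 to 3 of Proposition 1, and the first equation of (12) then use no property of $\beta_t$ other than $\beta_t\to0$.

By (8) and $\beta_t/\alpha_t\to0$, the function $u$ converges uniformly on compact intervals to a constant $\bar u$. The only solution of $\bar x'=B\bar u-C\bar x$ with uniformly bounded integrals over unit intervals is $\bar x=C^{-1}B\bar u$. As in Step 5, both $x$ and $z$ converge to it uniformly on $[-1,0]$. Since the sequence of horizons was arbitrary,

$$\theta_h-\theta_*=\big(I+\beta_h(C^{-1}B-I)\big)(\theta_{h-1}-\theta_*)+\beta_h\,o(U_h).$$

By stability, the eigenvalues of $C^{-1}B-I$ have negative real parts. In a quadratic Lyapunov norm, the matrix above therefore contracts by $1-c\beta_h$ for large $h$. Because $\sum\beta_h=\infty$ and $U_h$ is nondecreasing, (6) follows. ∎

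Theorem 1(d) makes no assumption on the moments of the span. Its proof relies on the exact forward view (3), and the last theorem shows that the result depends on the choice of trace.

**Theorem 3.** *Let the schedule be regular with $\alpha_t\to0$, $\sup_tt\alpha_t=\infty$ and $\beta_t=1/(t+1)$. There is a stable problem in class (d) on which algorithm (2) converges almost surely, but on which $\theta_t$ is unbounded with positive probability if the trace is replaced by the accumulating trace $e_t=\gamma_t\lambda_te_{t-1}+\alpha_t\phi_t$.*

*Proof.* Regularity gives $\eta_t=\beta_t$ for large $t$, so Theorem 1(d) applies to algorithm (2).

Choose increasing $t_i$ with $t_i\alpha_{t_i}\ge32^i$. Use the segments of example (d), with $m_i=\lceil t_i/4^i\rceil$, $\lambda\equiv1$ and $\theta_0=0$. In a segment of type $i$:

- $\phi=1$ on the first half and $\phi=0$ on the second half;
- $\gamma=1$ at positions $2,\dots,m_i$ and $\gamma=0$ elsewhere;
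- $X$ is the sign of the segment at position $m_i+1$ and zero elsewhere.

Segments of length one have $\phi=1$ and $\gamma=X=0$. All returns are at most one in absolute value.

Consider a complete segment of type $i$ that ends before $t_i$. When its outcome arrives, the accumulating trace is at least $m_i\alpha_{t_i}$. The response of $w$ to this outcome is therefore at least $m_i\alpha_{t_i}$. It stays unchanged during the second half, where the features and the trace vanish.

The algorithm is still linear in the signals, so (19) applies at the end of the segment, with $p$ bounded away from zero and

$$\Delta=m_i\alpha_{t_i}\big(1-e^{-m_i\beta_{t_i}}\big)\ge c\,8^i4^{-i}\to\infty.$$

The events in (19) have probabilities bounded away from zero, so with positive probability infinitely many of them occur. ∎

## 8 Discussion

For regular schedules, we have replaced the sufficient conditions (1) by conditions that are necessary and sufficient on four classes of problems. With finitely many feature vectors, only the smaller of the two step sizes matters once $\alpha_t\to0$. In particular, uniform averaging allows the online step size to vanish arbitrarily slowly. If the returns are also bounded, it removes the need for any assumption on mixing or on the span, provided the dutch trace is used.

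Several questions remain. We have not characterized nonmonotone schedules, which include periodic copying of the online weights. For general ergodic problems with infinitely many feature vectors or unbounded returns, Theorem 2 gives only a sufficient condition. Finally, our proof uses compactness and gives no rate of convergence.

## References

Bauschke, H. H. and Tung, T. T. (2025). On a result by Meshulam. arXiv:2506.22553.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*. Springer.

Borkar, V. S. and Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization* 38.

Erdős, P. and Rényi, A. (1970). On a new law of large numbers. *Journal d'Analyse Mathématique* 23.

Ghiassian, S., Rafiee, B. and Sutton, R. S. (2017). A first empirical study of emphatic temporal difference learning. arXiv:1705.04185.

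Güntürk, C. S. and Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

Györfi, L. and Walk, H. (1996). On the averaged stochastic approximation for linear regression. *SIAM Journal on Control and Optimization* 34.

Huo, D., Chen, Y. and Xie, Q. (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *ACM SIGMETRICS*.

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Lauand, C. K. and Meyn, S. (2024). Revisiting step-size assumptions in stochastic approximation. arXiv preprint.

Lee, D. and He, N. (2019). Target-based temporal difference learning. arXiv:1904.10945.

Mahadevan, V., Chen, C., Liu, S. D. and Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

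Meshulam, R. (1996). On products of projections. *Discrete Mathematics* 154.

Nguyen, H. H., Nguyen, Q., Nguyen, A. D. and Maguluri, S. T. (2026). Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580.

Tadić, V. (2001). On the convergence of temporal-difference learning with linear function approximation. *Machine Learning* 42.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.

van Hasselt, H. and Sutton, R. S. (2015). Learning to predict independent of span. arXiv:1508.04582.

van Seijen, H., Mahmood, A. R., Pilarski, P. M., Machado, M. C. and Sutton, R. S. (2016). True online temporal-difference learning. *Journal of Machine Learning Research* 17.
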